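# FEEDBACK STABILIZATION METHODS FOR DEGENERATE NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonlinear programs with linearly independent active gradients, Karafyllis constructed explicit locally Lipschitz vector fields on the feasible set which vanish at the Karush-Kuhn-Tucker points and decrease the objective elsewhere. We construct such fields under the constant rank of the subspace component condition (CRSC). This covers all linearly constrained problems and all problems satisfying either the Mangasarian-Fromovitz or the constant rank condition. The new fields approximate the safe gradient flow, which need not be Lipschitz, with any prescribed relative accuracy. Their exponentially stable equilibria are exactly the minimizers with quadratic growth. We also show that CRSC is the limit in the usual hierarchy of constraint qualifications. Under the next weaker condition a suitable field exists, but no local formula produces one for every problem. Under the remaining conditions there may be no such field.

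## 1. Introduction

A Nonlinear Programming (NLP) problem can be solved by following a differential equation whose trajectories stay feasible and approach the critical points; the history of this idea is reviewed in [2,10]. Consider the problem

$$\min\{\theta(x):x\in S\},\qquad S:=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le0\},\tag{1.1}$$

where $\theta$, $h=(h_1,\dots,h_m)'$ and $g=(g_1,\dots,g_k)'$ are $C^2$. Let $\Phi\subseteq S$ be the set of Karush-Kuhn-Tucker (KKT) points. Karafyllis [10] used $\theta$ as a Control Lyapunov Function and sought a field $F:S\to\mathbb R^n$ with the following properties.

Property 1: $F(x)$ lies in the contingent cone $T_S(x)$ for all $x\in S$.

Property 2: $F$ is locally Lipschitz.

Property 3: The zero set of $F$ is $\Phi$.

Property 4: $\nabla\theta(x)F(x)<0$ on $S\setminus\Phi$.

Property 5: $F$ is given by a formula in the problem data.

Property 6: The formula has adjustable parameters.

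We call a field with Properties 1–4 a *solver*. Theorem 2.3 of [10] achieves all six properties under the linear independence constraint qualification (LICQ). Karafyllis and Krstic [11] extended the construction to infeasible initial points, again under LICQ.

The *safe gradient flow* of Allibhoy and Cortés [2] is defined by a quadratic program. It is locally Lipschitz when the Mangasarian-Fromovitz condition (MFCQ) and a constant rank condition both hold. Its exponential stability is proved under LICQ, strict complementarity and second order sufficiency. The field of Wang and Fazlyab [17] needs only MFCQ, but is only shown to be continuous. The loss of Lipschitz continuity in such programs is discussed in [12]. Regular substitutes are proposed in [1,13], where the aim is to satisfy given affine inequalities rather than Property 3.

All the solvers above require at least MFCQ, which can fail at every feasible point even for linear constraints. This paper makes three contributions:

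- Properties 1–6 are obtained under the CRSC condition of [3], by a field which retains any prescribed fraction of the descent rate of the safe gradient flow (Theorem 2.3). Under MFCQ the field extends to $\mathbb R^n$ (Theorem 2.4).
- Exponential stability is shown to be equivalent to quadratic growth, with no assumption on the multipliers (Theorem 2.3).
- For each weaker condition in the usual hierarchy, we decide whether a solver must exist and whether a local formula can provide it (Theorem 3.1).

These results concern existence and stability. The new field costs more to evaluate than that of [10], and we make no claim of numerical efficiency.

Section 2 gives the construction and Section 3 its limits. Section 4 contains examples and counterexamples, and Section 5 concludes. Two lemmas are proved in the Appendix.

**Notations**

∗ Gradients are rows, a prime denotes transposition, $\dagger$ is the Moore-Penrose inverse, $\mathbf 1=(1,\dots,1)'$ and $|d|_R^2=d'Rd$. Inequalities and the positive part $(\cdot)^+$ are componentwise.

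∗ $A(x)$ and $B(x)$ are the Jacobians of $h$ and $g$, and $c(x):=\nabla\theta(x)'$. The argument $x$ is often omitted.

∗ For $x\in S$ and $y\in\mathbb R^n$, let $I(x):=\{j:g_j(x)=0\}$ and

$$K_x(y):=\Big\{\sum_i\lambda_i\nabla h_i(y)+\sum_{j\in I(x)}\mu_j\nabla g_j(y):\lambda_i\in\mathbb R,\ \mu_j\ge0\Big\}.$$

Thus $x\in\Phi$ means $-\nabla\theta(x)\in K_x(x)$. The polar of $K_x(x)$ is the linearized cone $L(x)\supseteq T_S(x)$.

∗ $C$ denotes positive constants which may change from line to line.

## 2. Construction of the feedback law

For $x\in S$ put $E(x):=\{j\in I(x):-\nabla g_j(x)\in K_x(x)\}$. We use two assumptions.

**(H1)** *$S\ne\emptyset$, and the sublevel sets of $\theta$ on $S$ are compact.*

**(H2)** *(CRSC) For every $x\in S$, the family consisting of all $\nabla h_i(y)$ and of $\nabla g_j(y)$, $j\in E(x)$, has constant rank for $y$ near $x$.*

Recall that MFCQ holds at $x$ if $A(x)$ has full row rank and some $d\in\ker A(x)$ satisfies $\nabla g_j(x)d<0$ for all $j\in I(x)$. In that case $E(x)=\emptyset$, so MFCQ on $S$ implies (H2).

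Fix $\varepsilon\in(0,1)$ and a locally Lipschitz, symmetric, positive definite matrix $R(x)$ on $\mathbb R^n$. These are the free parameters. The safe gradient field in the metric $R$ is

$$G(x):=\arg\min\{c'd+\tfrac12|d|_R^2:d\in P(x)\},\qquad P(x):=\{d:h+Ad=0,\ g+Bd\le0\}.$$

Its optimality conditions show that $G(x)=0$ exactly when $x\in\Phi$. It will not appear in our formula.

We need two auxiliary functions. For symmetric $Q\in\mathbb R^{k\times k}$ and $b\in\mathbb R^k$, let

$$\Gamma(Q,b):=\max_{J\subseteq\{1,\dots,k\}}\big(b_J'\mu_J-\tfrac12\mu_J'Q_J\mu_J\big),\qquad \mu_J:=(Q_J^\dagger b_J)^+,$$

where $Q_J$ is a principal submatrix and $J=\emptyset$ contributes $0$. For positive definite $Q$, define $\Lambda(Q,b)\in\mathbb R^k$ recursively. If $k=1$, it is $b^+/Q$. If $Q=\begin{bmatrix}Q_0&q\\q'&a\end{bmatrix}$ and $b=\begin{bmatrix}b_0\\b_k\end{bmatrix}$, then

$$\Lambda(Q,b):=\begin{bmatrix}\Lambda(Q_0,b_0-tq)\\t\end{bmatrix},\qquad t:=\frac1a\Big(b_k-q'\Lambda\big(Q_0-\tfrac{qq'}a,\ b_0-\tfrac{b_kq}a\big)\Big)^+ .$$

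The next lemma is a form of the familiar enumeration of active sets.

**Lemma 2.1:** *If $b'\mu-\frac12\mu'Q\mu$ attains its maximum over $\mu\ge0$, the maximum equals $\Gamma(Q,b)$. If $Q$ is positive definite, the maximizer is $\Lambda(Q,b)$.*

We append the constraint $-1\le0$, so that an inequality is always present, and let $k$ count the inequalities. Define

$$\begin{gathered}Y:=R^{-1}A'(AR^{-1}A')^\dagger,\quad W:=(I_n-YA)R^{-1},\quad d_0:=-Yh,\quad \tilde g:=g+Bd_0,\\ N:=BWB',\quad Q:=N-\tilde g\mathbf 1'-\mathbf 1\tilde g',\quad \tau:=\min\{p'Qp:p\ge0,\ \mathbf 1'p=1\}.\end{gathered}\tag{2.1}$$

Without equality constraints, $W=R^{-1}$ and $d_0=0$. The number $\tau$ is explicit as well: with $a=1+\sum|Q_{ij}|$, maximizing along rays in Lemma 2.1 gives $\tau=1/(2\Gamma(Q+a\mathbf 1\mathbf 1',\mathbf 1))-a$. Set

$$U:=\{x\in\mathbb R^n:A(x)\text{ has full row rank and }\tau(x)>0\}.$$

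**Fact 1:** $WR$ is the $R$-orthogonal projector onto $\ker A$. Hence $W$ is symmetric and positive semidefinite, depends only on $R$ and $\ker A$, and has kernel $\operatorname{range}A'$.

**Fact 2:** On $U$, for $r>0$, the minimum of $\xi'd+\frac r2|d|_R^2$ subject to $h+Ad=0$ is attained at $d_0-W\xi/r$. It equals $\xi'd_0+\frac r2|d_0|_R^2-\frac1{2r}|\xi|_W^2$.

**Fact 3:** $U$ is open and the quantities (2.1) are locally Lipschitz on it. It contains every feasible point satisfying MFCQ. Indeed, at such a point $p'Qp=|B'p|_W^2-2g'p\ge0$. Equality would force $p$ to be supported on $I(x)$ with $B'p\in\operatorname{range}A'$, which MFCQ excludes.

The following lemma is essentially contained in [3]. Both lemmas are proved in the Appendix.

**Lemma 2.2:** *Assume (H2), and let $\bar x\in S$, $E:=E(\bar x)$ and $\phi:=(h,g_E)$. Let $\phi^0$ be a maximal subfamily of $\phi$ with independent gradients at $\bar x$. The reduced constraints*

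$$\phi^0(x)=0,\qquad g_j(x)\le0\quad(j\notin E)$$

*describe $S$ near $\bar x$ and satisfy MFCQ at $\bar x$. Moreover, $E(x)=E$ for all $x\in S$ near $\bar x$.*

The feedback law is defined by

$$\begin{gathered}\rho:=\Big(|d_0|_R^2+\tfrac12|c|_W^2+\Gamma(N,2\tilde g-BWc)-2\Gamma(N,\tilde g-BWc)\Big)^{1/2},\\ M:=4+\frac{2|c|_W^2+\rho^2}{\tau},\qquad \sigma:=\frac{\varepsilon^2\rho^2}{kM^2},\end{gathered}\tag{2.2}$$

$$F:=\begin{cases}d_0-W\Big(c+B'\Lambda\big(N+\sigma I_k,\ \tilde g-BWc+\sigma M\mathbf 1\big)\Big)&\text{if }\rho>0,\\0&\text{if }\rho=0.\end{cases}\tag{2.3}$$

**Theorem 2.3:** *Assume (H1) and (H2). For $x\in S$, move the constraints with indices in $E(x)$ to the list of equalities, and then define $F(x)$ by (2.1)–(2.3). The field $F$ is well defined and locally Lipschitz on $S$, and for all $x\in S$:*

*a) $AF=0$, $g+BF\le0$ and $F(x)\in T_S(x)$;*

*b) $|F-G|_R\le\varepsilon|G|_R$ and $\nabla\theta F\le(1-\varepsilon)\nabla\theta G\le-(1-\varepsilon)|G|_R^2$;*

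*c) $F(x)=0$ if $x\in\Phi$, and $\nabla\theta(x)F(x)<0$ otherwise.*

*The system $\dot x=F(x)$ on $S$ has the following properties:*

*1) Each $x_0\in S$ gives a unique solution in $S$, defined and bounded for $t\ge0$. Its limit set lies in $\Phi$ and in one level set of $\theta$.*

*2) Every strict local solution of (1.1) is stable. It is asymptotically stable if and only if it is isolated in $\Phi$.*

*3) A point $x^*\in S$ is a locally exponentially stable equilibrium if and only if there is $\gamma>0$ such that*

$$\theta(x)\ge\theta(x^*)+\gamma|x-x^*|^2\quad\text{for all }x\in S\text{ near }x^*.\tag{2.4}$$

For infeasible points we follow [11] in blending the field with the gradient of $V:=\frac12|h|^2+\frac12|g^+|^2$. Put $\nu:=\sqrt{2V}$, and on $U$ let

$$\chi:=\Big(1-\frac{\nu}{\min(\det(AA'),\tau)}\Big)^+,\qquad f:=\chi F-\nabla V'.\tag{2.5}$$

An empty determinant equals $1$. Outside $U$, let $f:=-\nabla V'$.

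**Theorem 2.4:** *Suppose that MFCQ holds on $S$. Then $f$ is locally Lipschitz on $\mathbb R^n$ and equals $F$ on $S$. For $\dot x=f(x)$, the set $S$ is positively invariant, and statements (2) and (3) hold with neighborhoods in $\mathbb R^n$. If $\nabla V\ne0$ outside $S$, then the equilibrium set is $\Phi$ and every bounded solution approaches $\Phi$. All solutions are bounded if the sublevel sets of $V$ are bounded.*

**Remark 2.5:** Two known devices enter the formula. The quantity $\rho^2$ is a difference of two regularized values, as in the D-gap function of Peng [14]. The term $\sigma I_k$ is the dual regularization of stabilized sequential quadratic programming [8,18]. We center that regularization at an upper bound $M\mathbf 1$ for the multipliers, which preserves exact feasibility. The size $\sigma\asymp|G|^2$ then gives both (b) and Lipschitz continuity up to $\Phi$. The closest precedent for (3) is due to Anitescu [5], who proved R-linear convergence of a discrete exact penalty method under MFCQ and (2.4).

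**Remark 2.6:** By Lemma 2.2, $E(x)$ is constant along solutions, so it is computed only once. The expressions for $\Gamma$ and $\Lambda$ have length exponential in $k$; in practice one would evaluate $\tau$, $\rho$ and $\Lambda$ by convex quadratic programming. Some work of this kind is inherent. For $g_j(x)=(a_j',1)x$ and $\theta(x)=-(a',1)x$, MFCQ holds, and any solver vanishes at $0$ exactly when $a$ is in the convex hull of the $a_j$.

**Remark 2.7:** The isolation condition in (2) is absent from [10] and appears in [11]. It cannot be dropped: the strict minimizer $0$ of $x^6(2+\sin(1/x))$ is a limit of critical points.

**Proof of Theorem 2.3:** In Steps 1–5 we study (2.1)–(2.3) and (2.5) on the set $U$ of an arbitrary problem, without moving any constraints. Step 6 applies the results to the reduced problems. Constants are uniform on the compact subset of $U$ under consideration.

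*Step 1: The size of $\rho$.* For $r=1,2$ put

$$q_r(d):=c'd+\tfrac r2|d|_R^2,\qquad \ell_r(\mu):=\tilde g'\mu-\tfrac1{2r}|c+B'\mu|_W^2 .$$

For $\mu\ge0$ we have $\tau(\mathbf 1'\mu)^2\le|B'\mu|_W^2-2(\mathbf 1'\mu)\tilde g'\mu$ and $|B'\mu|_W^2\le2|c+B'\mu|_W^2+2|c|_W^2$. Therefore

$$\mu\ge0,\ \ \mathbf 1'\mu\ge4\quad\Longrightarrow\quad\tau\,\mathbf 1'\mu\le\tfrac12|c|_W^2-2\ell_r(\mu).\tag{2.6}$$

Hence $\ell_r$ has a maximizer $\mu^r$ over $\mu\geq0$, and it is locally bounded in $x$.

Let $G_r:=d_0-W(c+B'\mu^r)/r$. The gradient of $\ell_r$ at $\mu^r$ is $(g+BG_r)'$, so $g+BG_r$ is nonpositive and orthogonal to $\mu^r$. By Fact 2, $G_r$ minimizes $q_r$ on $P(x)$, with multipliers $(\lambda^r,\mu^r)$. In particular $G_1=G$. The multiplier $\lambda^r$ is locally bounded because $A$ has full row rank. By Lemma 2.1, the minimum value is

$$v_r=c'd_0+\tfrac r2|d_0|_R^2+\tfrac1r\big(\Gamma(N,r\tilde g-BWc)-\tfrac12|c|_W^2\big).$$

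Thus the radicand in (2.2) is $2(v_2-v_1)$. It lies between $|G_2|_R^2$ and $|G_1|_R^2$, because $v_1\le q_1(G_2)$ and $v_2\le q_2(G_1)$.

Adding the variational inequalities for $G_1$ and $G_2$ gives $(G_1-2G_2)'R(G_2-G_1)\ge0$. Hence $|G_1|_R^2+2|G_2|_R^2\le3|G_1|_R|G_2|_R$, and so $|G_1|_R\le2|G_2|_R$. We conclude that

$$\tfrac12|G|_R\le\rho\le|G|_R.\tag{2.7}$$

*Step 2: Feasibility and accuracy.* Let $\rho>0$, and let $\mu$ be the value of $\Lambda$ in (2.3). By Lemma 2.1, it maximizes $\ell_1(\mu)-\frac\sigma2|\mu-M\mathbf 1|^2$ over $\mu\ge0$. Comparison with $0$ gives $-2\ell_1(\mu)\le|c|_W^2+\varepsilon^2\rho^2$. By (2.6), $\mathbf 1'\mu\le M$.

The optimality conditions and Fact 2 give, for a locally bounded $\lambda$,

$$\begin{gathered}RF+c+A'\lambda+B'\mu=0,\qquad h+AF=0,\\ s:=g+BF+\sigma(M\mathbf 1-\mu)\le0,\qquad\mu's=0.\end{gathered}\tag{2.8}$$

Since $\mu\le M\mathbf 1$, we obtain $F\in P(x)$. Moreover, $F$ minimizes $q_1(d)+\mu'(g+Bd)$ subject to $h+Ad=0$. Comparison with $d=G$ yields

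$$q_1(F)\le v_1+\sigma\sum_j\mu_j(M-\mu_j)\le v_1+\tfrac14\varepsilon^2\rho^2.$$

Put $\eta:=\varepsilon/\sqrt2$. By (2.7) and the strong convexity of $q_1$ on $P(x)$,

$$F\in P(x),\qquad q_1(F)\le v_1+\tfrac12\eta^2|G|_R^2,\qquad|F-G|_R\le\eta|G|_R.\tag{2.9}$$

These relations also hold when $\rho=0$, since then $F=G=0$. In particular, the zero set of $F$ in $U$ is $\Phi\cap U$. Using $|F|_R\ge(1-\eta)|G|_R$ in (2.9), and then the optimality conditions for $G$, we get

$$c'F\le c'G+\eta|G|_R^2,\qquad c'G=-|G|_R^2+h'\lambda^1+g'\mu^1\le-|G|_R^2+C\nu.\tag{2.10}$$

*Step 3: Lipschitz continuity.* Let $x,y$ lie in a closed ball contained in $U$, and put $\delta:=|x-y|$. A bar denotes evaluation at $y$. If $\varphi$ is any of $\theta,h_i,g_j$, then for every $d$,

$$\big|\varphi(x)+\nabla\varphi(x)(y+d-x)-\varphi(y)-\nabla\varphi(y)d\big|\le C\delta(\delta+|d|).\tag{2.11}$$

Since $G_r$ minimizes its Lagrangian,

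$$v_r\le q_r(d)+(h+Ad)'\lambda^r+(g+Bd)'\mu^r\quad\text{for all }d\in\mathbb R^n.\tag{2.12}$$

Take $d=y+\bar G_r-x$. By (2.11), $\bar G_r\in P(y)$ and $|\bar G_r|\le C\bar\rho$, we obtain

$$\theta+v_r\le\bar\theta+\bar v_r+C\delta(\delta+\bar\rho).$$

The same holds with $x$ and $y$ exchanged. In the difference of the cases $r=2$ and $r=1$ the values of $\theta$ cancel, leaving $|\rho^2-\bar\rho^2|\le C\delta(\delta+\rho+\bar\rho)$. If $\rho+\bar\rho>\delta$, division gives

$$|\rho-\bar\rho|\le C\delta,\tag{2.13}$$

and otherwise (2.13) is immediate.

We turn to $F$, assuming by symmetry that $\bar\rho\le\rho$. If $\bar\rho\le\delta$, then $|F|+|\bar F|\le C\delta$ by (2.7), (2.9) and (2.13).

Suppose that $\delta<\bar\rho\le\rho$. Both $\sigma$ and $\sigma M$ are products of $\rho^2$ and a positive Lipschitz function. Hence

$$\sigma\ge\rho^2/C,\qquad|\sigma-\bar\sigma|+|\sigma M-\bar\sigma\bar M|\le C\delta\rho.$$

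Put $z:=x+F-y-\bar F$. Subtracting the systems (2.8) at $x$ and $y$, and using (2.11) with $d=\bar F$, we find

$$\begin{gathered}Rz+A'(\lambda-\bar\lambda)+B'(\mu-\bar\mu)=O(\delta),\qquad Az=O(\delta\rho),\\ s-\bar s=Bz-\sigma(\mu-\bar\mu)+O(\delta\rho).\end{gathered}$$

The first relation gives $|\lambda-\bar\lambda|\le C(|z|+|\mu-\bar\mu|+\delta)$. Complementarity gives $(\mu-\bar\mu)'(s-\bar s)\ge0$. Multiplying the first relation by $z'$ and inserting the other two, we get

$$|z|_R^2+\sigma|\mu-\bar\mu|^2\le C\delta|z|+C\delta\rho\big(|\lambda-\bar\lambda|+|\mu-\bar\mu|\big).$$

So $Z:=|z|+\rho|\mu-\bar\mu|$ satisfies $Z^2\le C\delta(Z+\delta)$, whence $Z\le C\delta$. Thus $|F-\bar F|\le C\delta$, and $F$ and $f$ are locally Lipschitz on $U$.

*Step 4: A Lyapunov inequality for $\dot x=f(x)$.* Since $F\in P(x)$, we have $\nabla VF=h'AF+(g^+)'BF\le-2V$. Therefore

$$\dot V\le-2\chi V-|\nabla V|^2,\tag{2.14}$$

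and $\dot\nu\le-\chi\nu$ for almost every $t$.

Consider a compact subset of $U$ on which $\chi\ge\frac12$. There $|\nabla V|\le C\nu$, and (2.10) gives $v_1\le-\frac12|G|_R^2+C\nu$. By (2.9), $c'F\le v_1+\frac14|G|_R^2\le\frac12v_1+C\nu$. Hence for every sufficiently large $\kappa$ and almost every $t$,

$$\frac d{dt}(\theta+\kappa\nu)\le\chi\big(\tfrac12v_1+C\nu-\kappa\nu\big)\le\tfrac14(v_1-\kappa\nu)\le-\tfrac18|G|_R^2.\tag{2.15}$$

If a solution eventually stays in such a compact set, then $|F(x(t))|^2$ is integrable and uniformly continuous, so it tends to zero. The limit set of that solution therefore lies in $\Phi$.

*Step 5: Stability for $\dot x=f(x)$.* Let $x^*\in S\cap U$ be a strict local solution at which MFCQ holds. Robinson's theorem [15] gives $\operatorname{dist}(x,S)\le C\nu(x)$ near $x^*$. Let $y$ be a nearest feasible point to $x$. For large $\kappa$,

$$\Theta(x):=\theta(x)-\theta(x^*)+\kappa\nu(x)\ge\theta(y)-\theta(x^*)+\nu(x).$$

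Thus $\Theta$ is positive definite near $x^*$. By Step 4, $x^*$ is stable, and it is asymptotically stable if it is isolated in $\Phi$.

Now assume (2.4), and take $\kappa$ larger than a local bound for $|(\lambda^1,\mu^1)|$. With $u:=x-x^*$, the last inequality gives

$$|u|^2+\nu\le C\Theta,\qquad\text{while}\qquad\Theta\le C|u|.\tag{2.16}$$

Write $u=p+w$, where $p$ is the projection of $u$ on the polyhedral cone

$$\mathcal C:=\{p\in L(x^*):\nabla\theta(x^*)p\le0\}.$$

Then $|p|,|w|\le|u|$. Hoffman's theorem [9] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. By Taylor's formula and (2.16), this gives $|w|\le C\Theta$.

Put $d:=-(u+w)/2$. For $\varphi=\theta,h_i,g_j$, the terms $u'\nabla^2\varphi(x^*)u$ cancel in the expansion

$$\varphi(x)+\nabla\varphi(x)d=\varphi(x^*)+\tfrac12\nabla\varphi(x^*)p+o(|u|^2)+O(|u||w|).$$

The remainders are $o(\Theta)$ as $x\to x^*$. Since $p\in\mathcal C$,

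$$c'd\le\theta(x^*)-\theta(x)+o(\Theta),\qquad h+Ad=o(\Theta),\qquad g+Bd\le o(\Theta)\mathbf 1.$$

Insert $\alpha d$ in (2.12), with $r=1$ and $0<\alpha<1$. Using $h'\lambda^1+g'\mu^1\le\kappa\nu$ and $|d|^2\le C\Theta$, we get

$$v_1-\kappa\nu\le-\alpha\Theta+C\alpha^2\Theta+o(\Theta).$$

Fix a small $\alpha$. Then (2.15) gives $\dot\Theta\le-2a\Theta$ near $x^*$, for some $a>0$. Consequently, the solution $x(t;\xi)$ starting at $\xi$ near $x^*$ satisfies

$$|x(t;\xi)-x^*|\le Ce^{-at}\sqrt{\Theta(\xi)}.$$

It remains to obtain a bound which is linear in the initial distance. For small $p\in\mathcal C$, Taylor's formula gives $\Theta(x^*+p)\le C|p|^2$. So there is a fixed $T>0$ with $|x(T;x^*+p)-x^*|\le|p|/2$. By Step 3, Gronwall's inequality and $|w|\le C\Theta$,

$$|x(T;\xi)-x^*|\le\tfrac12|\xi-x^*|+C\Theta(\xi)\quad\text{for all }\xi\text{ near }x^*.$$

By (2.16), the numbers $r_i:=|x(iT;\xi)-x^*|$ satisfy $r_{i+1}\le r_i/2+Cr_0e^{-2aiT}$. Hence $r_i\le Cr_0\beta^i$ for some $\beta<1$. Gronwall's inequality on the intervals $[iT,(i+1)T]$ completes the proof of exponential stability.

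*Step 6: Conclusion.* Fix $\bar x\in S$ and form the reduced problem of Lemma 2.2. By Fact 3, its set $U$ is a neighborhood of $\bar x$. For $x\in S$ near $\bar x$ we have $E(x)=E$, $d_0=0$ and $\ker\nabla\phi(x)=\ker\nabla\phi^0(x)$. By Fact 1, the field of the theorem agrees there with the field of the reduced problem.

The sets $K_x(x)$ and $P(x)$ also agree for the two problems, because $\pm\nabla g_j(x)\in K_x(x)$ for $j\in E$. Hence so do $\Phi$ and $G$. Step 3 now gives Lipschitz continuity. Relations (2.9) and (2.10) with $\nu=0$ give (b), (c) and the first two parts of (a).

Along the local flow of the reduced field $F$ we have $\dot\phi^0=-\phi^0$, and $\dot g_j\le-g_j$ for $j\notin E$. So the solution starting at $\bar x$ stays in $S$ for a positive time. This proves local existence in $S$ and $F(\bar x)\in T_S(\bar x)$. Uniqueness follows from the Lipschitz property. Global existence and boundedness follow from (b) and (H1). The function $\theta(x(t))$ converges and has a uniformly continuous derivative, which must therefore tend to zero. With (c), this proves (1).

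Step 5 for the reduced problem gives (2) and the sufficiency in (3), since its feasible set is invariant by (2.14) and $f=F$ on that set. Isolation is necessary in (2) because all points of $\Phi$ are equilibria.

Finally, let $x^*$ be exponentially stable. Choose $T>0$ such that $|x(T)-x^*|\le\frac12|x_0-x^*|$ for all $x_0\in S$ near $x^*$. By (b), $\dot\theta\le-|\dot x|^2/C$ near $x^*$. Hence

$$\theta(x_0)-\theta(x^*)\ge\frac1C\int_0^T|\dot x|^2dt\ge\frac{|x(T)-x_0|^2}{CT}\ge\frac{|x_0-x^*|^2}{4CT},$$

which is (2.4). ◁

**Proof of Theorem 2.4:** Here $E(x)=\emptyset$ on $S$, and $S\subseteq U$. At a boundary point of $U$ we have $\nu>0$, while $\min(\det(AA'),\tau)$ tends to zero as the point is approached from $U$. So $\chi$ vanishes near that point, and $f$ is locally Lipschitz on $\mathbb R^n$.

With $\chi:=0$ outside $U$, inequality (2.14) holds everywhere. This gives the assertions on invariance and boundedness. Steps 5 and 6 give those on stability. If $\nabla V\ne0$ outside $S$, then (2.14) and LaSalle's theorem show that all equilibria, and the limit sets of all bounded solutions, lie in $S$. Since $\chi=1$ on $S$, Step 4 shows that they lie in $\Phi$. ◁

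## 3. Limits of the construction

The usual constraint qualifications are ordered as follows (see [3,4,7] and their references):

$$\text{LICQ}\Rightarrow(\text{MFCQ or CRCQ})\Rightarrow\text{CPLD}\Rightarrow\text{RCPLD}\Rightarrow\textbf{CRSC}\Rightarrow\text{CPG}\Rightarrow\text{CCP}\Rightarrow\text{Abadie}\Rightarrow\text{Guignard},$$

$$\text{MFCQ}\Rightarrow\text{pseudonormality}\Rightarrow\text{quasinormality}\Rightarrow\text{error bound}\Rightarrow\text{Abadie}.$$

Here CRCQ is the constant rank condition and (R)CPLD is (relaxed) constant positive linear dependence. Theorem 2.3 covers the first line up to CRSC. To settle the rest, we need three definitions at a point $x\in S$.

- *CPG (constant positive generator)* [3]. There are two families $\varphi_i$ ($i\in I'$) and $\varphi_j$ ($j\in J'$) of constraint functions vanishing at $x$, with the following properties. The combinations $\sum_{I'}\lambda_i\nabla\varphi_i(y)+\sum_{J'}\mu_j\nabla\varphi_j(y)$ with $\mu\ge0$ form a cone which contains $K_x(y)$ for $y$ near $x$. At $y=x$ this cone equals $K_x(x)$, and only the trivial combination vanishes.
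- *CCP (cone continuity)* [4]. Every limit of vectors $a_l\in K_x(y_l)$, with $y_l\to x$, belongs to $K_x(x)$.
- *Pseudonormality* [7]. Whenever $A'(x)\lambda+B'(x)\mu=0$ with $\mu\ge0$ supported on $I(x)$, we have $\lambda'h+\mu'g\le0$ near $x$.

A *local rule* is any map which assigns a vector to a feasible point $x$ and the germs of $\theta,h,g$ at $x$. No regularity is required of the map. Every formula in the data and their derivatives at $x$ is a local rule, including that of Theorem 2.3.

Let $D(x)$ be the set of values $X(x)$ of Lipschitz fields $X$ which are defined on a neighborhood of $x$ in $S$ and satisfy $X(y)\in T_S(y)$ there.

**Theorem 3.1:**

*a) Given constraints with $S\neq\emptyset$, a solver exists for every $C^2$ objective satisfying (H1) if and only if $D(x)$ is dense in $L(x)$ for all $x\in S$. This condition holds if CPG holds on $S$.*

*b) No local rule gives a solver for all problems which satisfy (H1) and CPG on $S$.*

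*c) There is a problem with compact $S$, a linear objective and CCP on $S$ which has no solver. The same is true with pseudonormality in place of CCP.*

**Remark 3.2:** Among the conditions displayed above, those which guarantee that one local formula yields a solver are therefore exactly those which imply CRSC. Those which guarantee that a solver exists are exactly those which imply CPG.

**Proof:** For closed $S$, the set $\liminf_{S\ni y\to x}T_S(y)$ is the Clarke tangent cone, a closed convex subcone of $T_S(x)$ [16, Theorem 6.26]. Continuous tangent fields take their values in it. Hence their nonnegative combinations and convergent series are tangent, and $D(x)$ is a convex subcone of $L(x)$.

Suppose that $D(x)$ is not dense in $L(x)$. By separation, some vector $b$ satisfies $b'd\ge0$ on $D(x)$ but not on $L(x)$. For $\theta(y)=b'y+|y-x|^2$, assumption (H1) holds and $x\notin\Phi$. Properties 1 and 2 force $F(x)\in D(x)$, so Property 4 fails.

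For the converse we patch local fields together, as Artstein does [6]. By density and Farkas' lemma, each $x\in S\setminus\Phi$ lies in an open ball $O$ such that $S\cap O$ carries a Lipschitz tangent field $X$ with $\nabla\theta X<0$. Such a ball cannot meet $\Phi$. Cover $S\setminus\Phi$ by countably many of them, $O_l$. The fields $\operatorname{dist}(\cdot,\mathbb R^n\setminus O_l)X_l$, extended by zero, are bounded and Lipschitz on $S$. Scale the $l$-th field by a positive constant so that its supremum norm and Lipschitz constant are at most $2^{-l}$. The sum is a solver.

Now let CPG hold at $x$. By Motzkin's alternative, the vectors $d$ with $\nabla\varphi_i(x)d=0$ on $I'$ and $\nabla\varphi_j(x)d<0$ on $J'$ form a nonempty, hence dense, subset of $L(x)$. For such a $d$, let $X(y)$ be its orthogonal projection on the common kernel of the independent vectors $\nabla\varphi_i(y)$, $i\in I'$. Near $x$, the field $X$ is $C^1$ and $X(y)$ belongs to the polar of $K_x(y)$. Its flow keeps $h$ constant and does not increase $g_j$ for $j\in I(x)$. So $X$ is tangent to $S$ and $d\in D(x)$. This proves (a).

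Statement (b) is proved in Example 4.2, and (c) in Examples 4.3 and 4.4. ◁

## 4. Examples

**Example 4.1 (a degenerate problem covered by Theorem 2.3).** Minimize $x_1+\frac12(x_2-1)^2+\frac12x_3^2$ subject to

$$-x_1\le0,\qquad x_2x_3-x_1\le0,\qquad x_4\le0,\qquad x_4^2-x_4\le0.$$

MFCQ fails at every feasible point, so every feasible point is a Fritz John point. CRCQ fails at the origin. Nevertheless (H1) and (H2) hold, with $E(x)=\{3,4\}$.

The KKT conditions give $\mu_1+\mu_2=1$, $x_3=-\mu_2x_2$ and $(1-\mu_2^2)x_2=1$. Complementarity then forces $\mu_2=0$, so $\Phi=\{(0,1,0,0)\}$ and strict complementarity fails. Since (2.4) holds, every solution of $\dot x=F(x)$ converges exponentially to this point.

The safe gradient field is not locally Lipschitz here. Take $R=I_4$ and $x=(0,-s,x_3,0)$, with $s>0$ small and $x_3\in\{0,s^2/2\}$. The optimality conditions give

$$G(x)=(0,\ 1+s-\mu x_3,\ \mu s-x_3,\ 0)',\qquad\mu=\frac{x_3(1+s)}{s^2+x_3^2}\in[0,1].$$

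The two points are $s^2/2$ apart, while the third components of $G$ differ by $s/2+O(s^2)$. The same happens if $x_4$ is deleted, in which case MFCQ holds. Thus $\varepsilon=0$ is impossible in Theorem 2.3(b).

In the remaining examples, $u$ is the first coordinate, $\theta=-u$, $S$ is compact, and the origin is feasible but not a KKT point. Any solver must therefore satisfy $F_1(0)>0$.

**Example 4.2 (no local rule under CPG).** Choose a smooth $\Xi:\mathbb R\to[\frac12,1]$ with $\Xi=1$ outside $[-1,1]$, $|\Xi'|\le1$ and $\Xi'(0)<0$. For each choice of sign, let

$$\psi_\pm(u,w):=u^9\,\Xi(s),\qquad s:=(u^3\mp w)/u^4\qquad(u>0),$$

and let $\psi_\pm:=0$ for $u\le0$. The derivatives of order at most two are $O(u)$ as $u\to0^+$, uniformly in $w$. Hence $\psi_\pm\in C^2$. For $u>0$,

$$\nabla\psi_\pm\,(a,b)'=u^8\big(9\Xi(s)-4s\Xi'(s)\big)a+u^5\Xi'(s)(3u^2a\mp b),\tag{4.1}$$

and $9\Xi(s)-4s\Xi'(s)>0$. Consider the two problems in $\mathbb R^3$ with constraints

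$$0\le u\le1,\qquad-u^3\le w\le u^3,\qquad0\le z\le\psi_\pm(u,w).$$

LICQ holds at all feasible points except the origin. At the origin, let $I'$ consist of $\pm w-u^3$ and $-z$, and let $J'$ consist of $-u$. Their gradients are independent and generate the half-space polar to $(1,\pm3u^2,0)'$. This half-space equals $K_0(0)$ at the origin. By (4.1), it contains $K_0(y)$ at every nearby point $y=(u,w,z)$. So both problems satisfy CPG on their feasible sets.

Let $F^\pm$ be solvers for them, and let $u>0$ be small. Tangency at $(u,\pm u^3,0)$ gives $F_3^\pm\ge0$ there. Hence $F_3^\pm\ge-Cu^9$ at $(u,\pm u^3,u^9\Xi(0))$. At the latter point, tangency and (4.1) give

$$F_3^\pm\le9u^8\Xi(0)F_1^\pm+u^5\Xi'(0)(3u^2F_1^\pm\mp F_2^\pm).$$

Since $\Xi'(0)<0$, it follows that

$$3u^2F_1^\pm\mp F_2^\pm\le Cu^3.\tag{4.2}$$

By Lipschitz continuity, (4.2) also holds at $(u,0,0)$, which is at distance $O(u^3)$.

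Near $(u,0,0)$ we have $s>1$, so $\psi_+=\psi_-=u^9$ and the two problems have the same germs. If both solvers came from one local rule, they would agree at that point. Adding the two inequalities (4.2) would then give $F_1^+(u,0,0)\le Cu$, contradicting $F_1^+(0)>0$.

**Example 4.3 (no solver under CCP).** Let $\zeta(u):=u^5\sin(u^{-2})$, with $\zeta(0):=0$. Consider the $C^2$ constraints

$$h(u,w):=w^3+u^6w-\zeta(u)^3-u^6\zeta(u)=0,\qquad0\le u\le1,\qquad\pm w-13u^3\le0.$$

Since $h$ is strictly increasing in $w$, the set $S$ is the graph of $\zeta$ over $[0,1]$. LICQ holds on $S$ except at the origin, where $K_0(0)=\{a:a_1\le0\}$.

For $|u|\le1$ we have $|\zeta|\le|u|^5$ and $|\zeta'|\le7u^2$. With $h_w=3w^2+u^6$, this gives

$$|h_u|\le6|u^5w|+(3\zeta^2+u^6)|\zeta'|+6|u^5\zeta|\le37u^2h_w.$$

So for small $y=(u,w)\ne0$, the vector $(1,-h_u/h_w)'$ lies in the polar of $K_0(y)$. It tends to $(1,0)'$ as $y\to0$, which proves CCP at the origin.

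A solver must satisfy $F_2=\zeta'(u)F_1$ along the graph. Since $F_1(0)>0$, the function $\zeta'$ would be Lipschitz for small $u>0$. This is false, because $\zeta''(u)=-4u^{-1}\sin(u^{-2})+O(u)$.

**Example 4.4 (no solver under pseudonormality).** Take $-1\le u\le1$ and $0\le w\le u^2$. All constraint functions are concave, so pseudonormality holds on $S$. For small $u<0$, tangency requires $F_2(u,0)\ge0$ and $F_2(u,u^2)\le2uF_1(u,u^2)$. Lipschitz continuity then gives $2|u|F_1(u,u^2)\le Cu^2$. Hence $F_1(0)\le0$, and no solver exists.

## 5. Conclusions

The six properties required in [10] can be achieved with CRSC in place of linear independence. The resulting field loses an arbitrarily small fraction of the descent rate of the safe gradient flow, and it is exponentially stable exactly at the minimizers with quadratic growth. Within the usual hierarchy of constraint qualifications, local formulae stop at CRSC and the existence of solvers stops at CPG. We have not studied the efficient evaluation or discretization of the field.

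## Appendix

**Proof of Lemma 2.1:** Every term in the definition of $\Gamma$ is a value of the objective at a nonnegative vector. Choose a maximizer $\mu$ with minimal support $J$. If $J$ is empty, we are done. Otherwise $Q_J\mu_J=b_J$. If $Q_J\xi=0$ with $\xi\ne0$, then $b_J'\xi=0$, and the objective is constant along the line $\mu_J+t\xi$. Moving along this line until a coordinate vanishes contradicts minimality. So $\mu_J=Q_J^{-1}b_J$, and the maximum occurs among the terms of $\Gamma$.

For the second statement we use induction on $k$, the case $k=1$ being clear. Drop the sign constraint on the last coordinate and eliminate that coordinate. The remaining problem has data $Q_0-qq'/a$ and $b_0-b_kq/a$. By induction, the optimal last coordinate is

$$\hat t=\big(b_k-q'\Lambda(Q_0-qq'/a,\ b_0-b_kq/a)\big)/a.$$

The maximum over the other, nonnegative, coordinates is a concave function of the last one. Its maximum on $[0,\infty)$ is therefore attained at $t=\hat t^+$. With this value fixed, the other coordinates are $\Lambda(Q_0,b_0-tq)$. ◁

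**Proof of Lemma 2.2:** Complete $\phi^0$ to a system of local coordinates. By (H2), $\phi$ does not depend on the added coordinates. So $\phi=\Psi\circ\phi^0$ near $\bar x$, with $\Psi\in C^1$ and $\Psi(0)=0$.

For each $j\in E$, write $-\nabla g_j(\bar x)$ as an element of $K_{\bar x}(\bar x)$, and add these relations. Any inequality that occurs with a positive coefficient has its index in $E$. We obtain a function

$$\varphi=\lambda'h+\sum_{j\in E}\mu_jg_j,\qquad\mu_j>0,\qquad\nabla\varphi(\bar x)=0.$$

Then $\varphi=\psi\circ\phi^0$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. For feasible $x\to\bar x$,

$$|\phi^0(x)|\le|\phi(x)|\le C|\varphi(x)|=o(|\phi^0(x)|).$$

Hence $\phi^0=0$ on $S$ near $\bar x$. Conversely, $\phi^0=0$ implies $\phi=0$. So the reduced constraints describe $S$ near $\bar x$.

For each $j\in I(\bar x)\setminus E$, Farkas' lemma gives $d^j\in L(\bar x)$ with $\nabla g_j(\bar x)d^j<0$. Their sum $d$ satisfies all these strict inequalities, and $\nabla\phi(\bar x)d=0$. This is MFCQ for the reduced constraints.

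Finally, let $x\in S$ be near $\bar x$. Then $\phi(x)=0$ and $\nabla\varphi(x)=\nabla\psi(0)\nabla\phi^0(x)=0$, so $E\subseteq E(x)$. The projection of $d$ on $\ker\nabla\phi^0(x)=\ker\nabla\phi(x)$ is close to $d$. It therefore belongs to $L(x)$ and has negative product with $\nabla g_j(x)$ for all $j\in I(x)\setminus E$. No such $j$ belongs to $E(x)$, so $E(x)=E$. ◁
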